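# Excess Risk of Subsampled Ensembles for Two-Layer ReLU Targets and the Price of Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging learners trained on small subsamples preserves the minimax rate of kernel methods. We ask whether it can also preserve the faster rates that separate neural networks from kernel methods. We consider regression on the sphere $\mathbb S^d$, where the true function is a two-layer ReLU network of bounded norm and arbitrary width. The estimator is a sum of $B$ arbitrary learners, each of which reads at most $k$ of the $n$ labels. In an explicit range of $k$ and $B$, we show that the minimax excess risk of such ensembles is, up to constants,
$$
n^{-\frac{3}{2d+3}}\,k_{\rm eff}^{-\frac{d}{2d+3}},\qquad k_{\rm eff}=\min\{n,\ k\log(eBk/n)\}.
$$
Thus averaging over $M$ machines loses a factor $M^{d/(2d+3)}$, whatever the machines compute, until the risk reaches that of linear estimators. Overlapping subsamples remove this loss only when exponentially many of them are used.

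## 1 Introduction

Many learning procedures train one model on each of several subsamples and average the predictions. Divide-and-conquer methods use disjoint subsamples to save computation. Subbagging [5] and subsampled random forests [17, 25] use overlapping ones, and taking the subsample size $k$ well below $n$ is what yields their stability [22] and asymptotic normality. It is therefore important to know how much accuracy is lost by averaging.

For classical smoothness classes, nothing need be lost. Averaged kernel ridge regression is minimax optimal with a polynomially growing number of machines [27, 16]. The bagged nearest neighbor rule is optimal with $k$ polynomially smaller than $n$ [4]. In these results each member is undersmoothed, and averaging removes the extra variance (see also [24]).

These members are linear in the labels. On the other hand, the statistical advantage of neural networks appears on classes where every linear estimator is suboptimal [8, 9, 1]. For two-layer ReLU networks of bounded norm on a $d$-dimensional ball, training with weight decay attains the rate $n^{-(d+3)/(2d+3)}$ up to logarithms, whereas linear estimators cannot beat $n^{-3/(d+3)}$ [19]. This leads to the following problem.

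> Can an average of learners, each trained on $k\ll n$ examples, attain the optimal rate on such a class? If not, what is the best rate it can attain?

An analysis of a particular learner cannot give a negative answer, because the members may be undersmoothed, debiased, or designed to cancel each other's errors. Lower bounds for linear estimators do not apply either, because the members may be arbitrarily nonlinear. To our knowledge, the problem was unresolved even for disjoint subsamples. Our contributions are as follows.

- We prove a lower bound for every ensemble of $B$ members with subsample size $k$. The members may differ from one another, may see all the inputs, and need not be bounded. The subsamples may overlap in any pattern.
- We construct an ensemble that matches the bound up to constants over a wide range of $(k,B)$. The rate depends on $k$ and $B$ only through the effective subsample size $k\log(eBk/n)$.
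- We obtain the exact rate of one-shot averaging for every number of machines. It is optimal only when that number is bounded. We also show that subbagging with $k=n^\beta$, $\beta<1$, is polynomially suboptimal, even with infinitely many members of polynomially bounded size.

**Other related work.** Banerjee, Durot and Sen [3] show that averaging isotonic least squares estimators worsens their maximal risk. Their result concerns one base learner. Su et al. [23] study the variance decomposition of subbagging. Closest to our lower bound are the bias–variance inequalities of Derumigny and Schmidt-Hieber [7]. These hold for arbitrary estimators, and so constrain averages of independent copies, but they do not address overlapping subsamples. Lower bounds under communication constraints [28] restrict the number of bits and allow any aggregation rule, whereas we restrict the aggregation rule and not the bits. A nonlinear step after averaging, such as the thresholding in [14], falls outside our class.

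**Sources of the techniques.** For linear estimators, a standard scheme places many nearly orthogonal functions in the convex hull of the target class and forces either bias or variance on each [26, 9]. It is applied to ReLU networks on the sphere in [1]. We extend this scheme to nonlinear ensembles through Lemma 2, whose proof combines Riesz's interpolation formula [20] with a Hermite calculation familiar from the low-degree method [13]. Our ridge functions are built from needlet kernels [18] and play the role of those in [6, 21]. The upper bound uses unbiased estimation of trigonometric polynomials, as in [15]. The gain from $k$ to $k\log(eBk/n)$ is analogous to the logarithmic gain in sample size known for functional estimation [12].

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $v_S$ is the restriction of a vector $v$ to the coordinates in $S$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$. On $\mathbb S^d\subset\mathbb R^{d+1}$, $\operatorname{dist}$ is the geodesic distance and $\varrho(u,u')=\min\{\operatorname{dist}(u,u'),\operatorname{dist}(u,-u')\}$. The dimension $d\ge2$ is fixed. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$.

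## 2 Problem settings

We observe $n$ independent examples
$$
y_i=f^\circ(x_i)+\epsilon_i,\qquad x_i\sim P_X,\quad \epsilon_i\sim N(0,1),
$$
where $P_X$ is uniform on $\mathbb S^d$ and the noise is independent of the inputs. Under the squared loss, the expected excess risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^\circ\|^2$.

### 2.1 Model of true functions

Let $\sigma(t)=\max\{t,0\}$. The true function belongs to
$$
\mathcal F=\Big\{x\mapsto\int_{\mathbb S^d}\sigma(w^\top x)\,d\mu(w)\ :\ \mu\text{ a signed measure},\ |\mu|(\mathbb S^d)\le1\Big\}.
$$
This is the closed convex hull of the signed neurons, also called the variation-norm ball [2]. It contains every network $\sum_ja_j\sigma(w_j^\top x)$ with $\frac12\sum_j(a_j^2+|w_j|^2)\le1$. Its elements are bounded by 1 and are 1-Lipschitz.

## 3 Estimators

### 3.1 Subsampled ensembles

Let $k\le n$ and $B$ be positive integers with $Bk\ge n$. An estimator is a **$(k,B)$-ensemble** if
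$$
\hat f=\sum_{a=1}^B g_a\big(x_1,\dots,x_n,(y_i)_{i\in S_a}\big),
$$
where $S_a\subset[n]$, $|S_a|\le k$, and each $g_a$ is a measurable map into $L^2(P_X)$. The sets and the maps may depend on a random seed independent of the data.

Averaging weights can be absorbed into the $g_a$, even if they depend on the inputs and on the test point. The definition therefore covers one-shot averaging, subbagging, $k$-out-of-$n$ bootstrap aggregation and subsampled random forests. Every linear estimator $\sum_iy_i\varphi_i(x_1,\dots,x_n,\cdot)$ is a $(1,n)$-ensemble, and every estimator is an $(n,1)$-ensemble.

We study
$$
R_{k,B}(\mathcal F)=\inf_{\hat f:\ (k,B)\text{-ensemble}}\ \sup_{f^\circ\in\mathcal F}\mathbb E\|\hat f-f^\circ\|^2
$$
in terms of
$$
b=\log\frac{eBk}{n}\ge1,\qquad k_{\rm eff}=\min\{n,kb\},\qquad r=n^{-\frac3{2d+3}}k_{\rm eff}^{-\frac d{2d+3}}.
$$

### 3.2 An ensemble of band-limited shrinkage estimators

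We next describe the ensemble used for the upper bound. Each member reads only its own examples.

**Ridge functions.** Let $Z_\ell(u^\top x)$ be the kernel of the orthogonal projection $\Pi_\ell$ onto spherical harmonics of degree $\ell$. Fix a smooth $\psi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}t)^2=1$ for $t>0$. Throughout, $K\ge4$ is a power of two. Define
$$
\phi_{K,u}(x)=K^{-d/2}\sum_{\ell\text{ even}}(-1)^{\ell/2-1}\psi(\ell/K)Z_\ell(u^\top x),\qquad u\in\mathbb S^d .
$$
Let $\tau_K=K^dP_X$, and define $W_K:L^2(P_X)\to L^2(\tau_K)$ by $W_Kf(u)=\langle f,\phi_{K,u}\rangle$. For a power of two $K_0\ge4$, put
$$
Q=\Pi_1+\sum_{\ell\text{ even}}\Big(1-\sum_{K\ge K_0}\psi(\ell/K)^2\Big)\Pi_\ell .
$$
This operator involves only degrees below $K_0$. We denote its kernel by $Q(x,x')$.

**Lemma 1.** *The following hold for all $K$, $u$, $u'$ and all $f\in\mathcal F$.*

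*(a) $\|\phi_{K,u}\|\asymp1$ and $|\langle\phi_{K,u},\phi_{K,u'}\rangle|\lesssim(1+K\varrho(u,u'))^{-d-1}$.*

*(b) $cK^{-3/2}\phi_{K,u}\in\mathcal F$ and $\|\phi_{K,u}\|_\infty^2\lesssim K$.*

*(c) The $L^1(\tau_K)$, $L^2(\tau_K)$ and supremum norms of $W_Kf$ are all $\lesssim K^{-3/2}$.*

*(d) $f=Qf+\sum_{K\ge K_0}W_K^*W_Kf$. Moreover, $\|\sum_KW_K^*h_K\|^2\le\sum_K\|h_K\|_{L^2(\tau_K)}^2$ for any functions $h_K$.*

The proof is in Appendix C.

**Shrinkage function.** Let $q=(d+3)^2$ and $\omega_j=j/q$ for $j\in[q]$. Choose $w_1,\dots,w_q$ to solve the Vandermonde system $\sum_jw_j\omega_j^{2m-1}=\mathbf 1\{m=1\}$, $m\in[q]$, and set
$$
\eta(t)=t-\sum_{j=1}^qw_j\sin(\omega_jt).
$$
The derivatives of $\eta$ at zero vanish up to order $2q$, and all frequencies are at most one. Hence, with $C$ independent of $m\ge1$,
$$
|\eta(t)-t|\le C,\qquad|\eta(t)|\le C|t|^{q+1},\qquad|\eta^{(m)}(t)|\le C\min\{1,|t|\}^{(q+1-m)_+}.\tag{1}
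$$

**Parameters.** Let $K_0$ be the least power of two that is at least $\max\{4,(nr)^{1/d}\}$. By the definition of $r$,
$$
K_0^d\asymp nr,\qquad K_0^{-3}\asymp k_{\rm eff}\,r^2,\qquad K_0\ge n^{1/(2d+3)}.\tag{2}
$$
For a small constant $c_0\in(0,1]$, set
$$
s=\lfloor k/2\rfloor,\quad b_*=k_{\rm eff}/k,\quad K_1=r^{-1/3},\quad\Omega_*=c_0\sqrt{sb_*},\quad\Omega_K=\Omega_*K_0/K .
$$
Member $a$ receives a pilot set $P_a$ and a fitting set $T_a$, each of size $s$. They are specified in Appendix B.1.

**Algorithm 1.** Each member $a\in[B]$ performs the following steps.

1. From $P_a$, compute a histogram regression estimate $\tilde f_a$ with cells of diameter $\asymp k^{-1/(d+3)}$, clipped to $[-1,1]$.
2. For $K_0\le K\le K_1$ and $u\in\mathbb S^d$, write $\phi=\phi_{K,u}$ and $\Omega=\Omega_K$, and compute
$$
\hat\theta_a=\langle\tilde f_a,\phi\rangle+\frac1s\sum_{i\in T_a}\big(y_i-\tilde f_a(x_i)\big)\phi(x_i),\qquad v_a=\frac1{s^2}\sum_{i\in T_a}\phi(x_i)^2,
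$$
$$
U_{a,K}(u)=\hat\theta_a-\frac1\Omega\sum_{j=1}^qw_j\,e^{\omega_j^2\Omega^2v_a/2}\sin(\omega_j\Omega\hat\theta_a).
$$
3. Return $\hat f_a=\frac1s\sum_{i\in T_a}y_iQ(x_i,\cdot)+\sum_{K_0\le K\le K_1}W_K^*U_{a,K}$.

The output is $\hat f=\frac1B\sum_a\hat f_a$.

The exponential factor in step 2 undoes the smoothing caused by the noise. In expectation, a member can then shrink at the scale $k_{\rm eff}^{-1/2}$, below its own noise level $k^{-1/2}$. Its variance may grow exponentially in $b_*$, and the average over $B$ members absorbs this growth.

## 4 Excess risk analysis and its comparison

### 4.1 Minimax lower bound for ensembles

**Theorem 1.** *Let $k_0=n^{3/(d+3)}b^{d/(d+3)}$. Then*
$$
R_{k,B}(\mathcal F)\gtrsim\begin{cases}n^{-\frac3{2d+3}}\,k_{\rm eff}^{-\frac d{2d+3}}&\text{if }k\ge k_0,\\[2pt] n^{-\frac3{d+3}}\,b^{-\frac d{d+3}}&\text{if }k<k_0.\end{cases}
$$

The proof is in Appendix A. Its main step is an inequality for a single coefficient. An ensemble must either pay a squared error of order $1/n$ when the coefficient is zero, or make an error of order $(kb)^{-1/2}$ on coefficients of that size.

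**Lemma 2.** *For every $A\ge1$ there is $c_A>0$ with the following property. For all $n,k,B$ as above, there is a finitely supported probability measure $\pi$ on $\{\theta\in\mathbb R:|\theta|\le A^{-1}\sqrt{b/k}\}$ with $\int|\theta|\,d\pi\le(kb)^{-1/2}$ such that*
$$
n\,\mathbb E_0F^2+kb\int\mathbb E_\theta(F-\theta)^2\,d\pi(\theta)\ge c_A .
$$
*Here $Y\sim N(\mu+\theta v,I_n)$ under $\mathbb E_\theta$, and $F=\sum_{a=1}^BF_a(Y_{S_a})$. The vectors $\mu,v$, the sets $S_a$ and the measurable real functions $F_a$ are arbitrary, subject to $|v|^2\le4n$ and $\max_a|v_{S_a}|^2\le Ak$.*

Applying this inequality to each coordinate of a sparse signal gives a bound for any class that contains an $\ell_1$ ball. The input distribution in the next statement is arbitrary.

**Proposition 3.** *Let $kb\le n$ and $A\ge1$. Suppose that functions $\phi_1,\dots,\phi_N$, a class $\mathcal G$ and a number $\rho\ge A^{-1}\sqrt{b/k}$ satisfy:*

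1. *$\|\phi_\nu\|\le1$ for all $\nu$, and $\|\sum_\nu\theta_\nu\phi_\nu\|^2\ge|\theta|^2/A$ for all $\theta\in\mathbb R^N$;*
2. *$\sum_\nu\theta_\nu\phi_\nu\in\mathcal G$ whenever $\sum_\nu|\theta_\nu|\le2\rho$;*
3. *$\|\phi_\nu\|_\infty^2\log(4B)\le Ak$ for all $\nu$.*

*Then, with $c'_A>0$ depending only on $A$,*
$$
R_{k,B}(\mathcal G)\ge c'_A\min\Big\{\frac Nn,\ \frac\rho{\sqrt{kb}}\Big\}.
$$
*If condition 3 is replaced by $\|\phi_\nu\|_\infty^2\le A$, the bound holds even when the sets $S_a$ depend on the inputs.*

By Lemma 1, the convex hull of the neurons contains such a ball with $N\asymp K^d$ and $\rho\asymp K^{-3/2}$. Balancing the two terms gives $r$.

**Remark 1.** The last assertion of Proposition 3 applies to the spectral Barron class on the torus $[0,1]^d$ with uniform inputs. This class consists of the real functions whose Fourier coefficients satisfy $\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^\alpha|f_\omega|\le1$, where $\alpha>0$. Put $r'=n^{-\alpha/(d+\alpha)}(kb)^{-d/(2d+2\alpha)}$, and suppose $kb\le n$ and $kr'\ge1$. Take $N=\lceil nr'\rceil$ orthonormal cosines with frequencies $\lesssim N^{1/d}$. Then $\rho\asymp N^{-\alpha/d}\asymp r'\sqrt{kb}\ge\sqrt{b/k}$, so the minimax risk of ensembles is $\gtrsim r'$, with constants depending on $d$ and $\alpha$. On this class the lower bound therefore also covers mixtures of experts whose routing depends on the inputs.

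### 4.2 Excess risk of the shrinkage ensemble

**Theorem 2.** *Let $\gamma=2/(d+3)^2$, and suppose $\min\{b,n/k\}\le n^\gamma$. Then*
$$
R_{k,B}(\mathcal F)\lesssim\min\Big\{n^{-\frac3{2d+3}}k_{\rm eff}^{-\frac d{2d+3}},\ n^{-\frac3{d+3}}\Big\}.
$$
*If $Bk=n$, this bound is attained with disjoint subsamples.*

The proof is in Appendix B. Under the hypothesis of Theorem 2, the two theorems match up to constants whenever $k\ge k_0$, and for every $k$ when $Bk=O(n)$. In the remaining cases they differ by at most a factor of order $b^{d/(d+3)}$.

The choices $(k,B)=(n,1)$ and $(1,n)$ give the unrestricted rate $n^{-(d+3)/(2d+3)}$ and the linear rate $n^{-3/(d+3)}$. The following corollary describes what happens in between.

**Corollary 4.**

*(i) If the sample is split into $M$ equal disjoint parts, the minimax excess risk of averaging arbitrary local estimators is*
$$
\asymp\min\Big\{M^{\frac d{2d+3}}\,n^{-\frac{d+3}{2d+3}},\ n^{-\frac3{d+3}}\Big\}.
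$$

*(ii) If $R_{k,B}(\mathcal F)\lesssim n^{-(d+3)/(2d+3)}$, then $\log(eBk/n)\gtrsim\min\{n/k,\ n^{d/(2d+3)}\}$. Conversely, if $n/k\le n^\gamma$, then $B=\lceil e^{n/k}\,n/k\rceil$ members attain this rate.*

*(iii) Fix $\beta\in(0,1)$ and $A\ge0$. Let $\hat f=\mathbb E_\xi[g_\xi]$, where the seed $\xi$ is independent of the data and determines a set of at most $n^\beta$ labels that $g_\xi$ may read. Suppose $\mathbb E\|g_\xi\|^2\le n^A$ for all $f^\circ\in\mathcal F$. Then, for large $n$ and with a constant depending also on $A$,*
$$
\sup_{f^\circ\in\mathcal F}\mathbb E\|\hat f-f^\circ\|^2\gtrsim\frac1{\log n}\min\Big\{n^{-\frac{3+\beta d}{2d+3}},\ n^{-\frac3{d+3}}\Big\}.
$$

*Proof.* For (i), apply both theorems with $k=n/M$, $B=M$ and $b=1$.

For (ii), the first case of Theorem 1 forces $kb\gtrsim n$, and the second forces $b\gtrsim n^{d/(2d+3)}$. The converse is Theorem 2 with $k_{\rm eff}=n$.

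For (iii), average $B=\lceil n^{A+1}\rceil$ members with independent seeds. The result is a $(\lfloor n^\beta\rfloor,B)$-ensemble whose risk exceeds that of $\hat f$ by at most $n^A/B\le1/n$. Apply Theorem 1 with $b=O(\log n)$. The term $1/n$ is of smaller order than the resulting bound. ∎

Part (iii) covers infinite random forests with any splitting rule, because a tree that averages labels is bounded by $\max_i|y_i|$.

## 5 Conclusion

We determined the price of averaging for regression with two-layer ReLU targets. An ensemble can use all $n$ examples to estimate coefficients chosen in advance. However, it can tell which coefficients matter only as well as a single learner with $k\log(eBk/n)$ examples. This is why averaging is free for kernel methods and costly on this class.

Our analysis assumes Gaussian noise and fixed dimension. The upper bound uses the known noise level and input distribution, and its members are shrinkage estimators rather than networks trained by gradient descent. The exact dependence on $B$ remains open when $k<k_0$ or $\min\{b,n/k\}>n^\gamma$.

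## References

1. S. Akiyama and T. Suzuki. Excess risk of two-layer ReLU neural networks in teacher-student settings and its superiority to kernel methods. arXiv:2205.14818, 2022.
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
3. M. Banerjee, C. Durot and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, 2019.
4. G. Biau, F. Cérou and A. Guyader. On the rate of convergence of the bagged nearest neighbor estimate. *JMLR*, 2010.
5. P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 2002.
6. E. Candès. Ridgelets: estimating with ridge functions. *Ann. Statist.*, 2003.
7. A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.
8. D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
9. S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 2020.
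10. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
12. J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
13. D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
14. J. Lee, Q. Liu, Y. Sun and J. Taylor. Communication-efficient sparse regression. *JMLR*, 2017.
15. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
16. S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 2017.
17. L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *JMLR*, 2016.
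18. F. Narcowich, P. Petrushev and J. Ward. Decomposition of Besov and Triebel–Lizorkin spaces on the sphere. *J. Funct. Anal.*, 2006.
19. R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory*, 2023.
20. M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.*, 1914.
21. J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
22. J. Soloff, R. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
23. Y. Su, M. Ye, Y. Wang, J. Guo and Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469, 2026.
24. B. Szabó and H. van Zanten. An asymptotic analysis of distributed nonparametric methods. *JMLR*, 2019.
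25. S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.
26. S. Zhang, M.-Y. Wong and Z. Zheng. Wavelet threshold estimation of a regression function with random design. *J. Multivariate Anal.*, 2002.
27. Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *JMLR*, 2015.
28. Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 2

**The prior.** Let $J=\lceil b\rceil\le2b$, and let $\alpha_j=(2j-1)\pi/(2J)$ for $-J<j\le J$. Riesz's formula [20] states that every trigonometric polynomial $T$ of degree at most $J$ satisfies
$$
T'(0)=\sum_jc_jT(\alpha_j),\qquad c_j=\frac{(-1)^{j+1}}{4J\sin^2(\alpha_j/2)},\qquad\sum_j|c_j|=J.
$$
Put $t_j=\sin\alpha_j$. Taking $T=\sin^m$ gives
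$$
\sum_jc_jt_j^m=\mathbf 1\{m=1\},\qquad0\le m\le J.\tag{3}
$$
We also have $|t_j|\le2|2j-1|/J$ and $|c_j|\le J/(2j-1)^2$. Hence the probability weights $p_j\propto|2j-1|^{-5/2}$ satisfy, with an absolute constant $C$,
$$
\sum_jp_j|t_j|\le C/J,\qquad\sum_jc_j^2/p_j\le CJ^2.\tag{4}
$$

Set $\Delta=\varepsilon/\sqrt{kb}$ and $\theta_j=J\Delta t_j$, where $\varepsilon>0$ will depend only on $A$. Let the measure $\pi$ put mass $p_j$ at $\theta_j$. Then $|\theta_j|\le2\varepsilon\sqrt{b/k}$ and $\int|\theta|\,d\pi\le C\Delta$. So $\pi$ has the required support and mean for small $\varepsilon$.

**The Hermite spectrum of $F$.** We may assume that all the risks in the lemma are finite. Let $\xi=Y-\mu$, and let $H_\kappa(\xi)$, $\kappa\in\mathbb N_0^n$, be the orthonormal Hermite polynomials. We claim that
$$
\mathbb E_0[FH_\kappa]=0\quad\text{unless }\operatorname{supp}\kappa\subset S_a\text{ for some }a.\tag{5}
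$$

Suppose that $V=\operatorname{supp}\kappa$ lies in no $S_a$. Let $\xi'$ be an independent copy of $\xi$. For $E\subset V$, let $\xi^E$ be $\xi$ with its coordinates in $E$ replaced by those of $\xi'$. Each $F_a$ ignores some coordinate in $V$, so
$$
\sum_{E\subset V}(-1)^{|E|}F(\mu+\xi^E)=0
$$
identically. Multiply by $H_\kappa(\xi)$ and take expectations. Every term with $E\ne\emptyset$ vanishes, because it contains an independent centered Hermite factor. This proves (5). No integrability of the individual $F_a$ is used.

**Comparison with the score.** The likelihood ratio of $\theta$ against $0$ is
$$
L_\theta=\sum_\kappa\theta^{|\kappa|}\frac{v^\kappa}{\sqrt{\kappa!}}H_\kappa,\qquad\text{where }|\kappa|=\sum_i\kappa_i.
$$
Define
$$
D=\frac1{J\Delta}\sum_jc_jL_{\theta_j}-v^\top\xi .
$$
By (3), the Hermite coefficients of $D$ vanish for $|\kappa|\le J$. For $|\kappa|=m>J$, they are at most $\Delta^{-1}(J\Delta)^m|v^\kappa|/\sqrt{\kappa!}$ in absolute value. The multinomial theorem gives
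$$
\sum_{|\kappa|=m,\ \operatorname{supp}\kappa\subset S}\frac{v^{2\kappa}}{\kappa!}=\frac{|v_S|^{2m}}{m!}.
$$
Thus (5) and the Cauchy–Schwarz inequality yield
$$
(\mathbb E_0FD)^2\le\mathbb E_0F^2\cdot\frac B{\Delta^2}\sum_{m>J}\frac{(AkJ^2\Delta^2)^m}{m!}.
$$

Let $\zeta=eAkJ\Delta^2\le2eA\varepsilon^2$, and take $\varepsilon$ small enough that $\zeta\le1/2$. We have $m!\ge(J/e)^m$ for $m>J$, and $Bk=ne^{b-1}$. The factor multiplying $\mathbb E_0F^2$ is therefore at most
$$
\frac{2B\zeta^{J+1}}{\Delta^2}=2eA\,Bk\,J\zeta^J\le2An\,J(e\zeta)^J\le n.
$$
The last inequality holds for all $J\ge1$ once $\varepsilon$ is small.

**Conclusion.** By (3) with $m=1$,
$$
1=\mathbb E_0[F\,v^\top\xi]+\mathbb E_0[FD]-\frac1{J\Delta}\sum_jc_j\big(\mathbb E_{\theta_j}F-\theta_j\big).
$$
Using $|v|^2\le4n$, the preceding bound and (4), we get
$$
1\le3\big(n\,\mathbb E_0F^2\big)^{1/2}+\frac C\Delta\Big(\int\mathbb E_\theta(F-\theta)^2d\pi\Big)^{1/2}.
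$$
Squaring proves the lemma. ∎

### A.2 Proof of Proposition 3

Take $\pi$ from Lemma 2 with $A+2$ in place of $A$. Let $\theta_1,\dots,\theta_N$ be independent with law $(1-p)\delta_0+p\pi$, where
$$
p=\min\Big\{\frac12,\ \frac{\rho\sqrt{kb}}{2N}\Big\}.
$$
Then $|\theta_\nu|\le\rho$ and $\mathbb E\sum_\nu|\theta_\nu|\le\rho/2$. By Markov's inequality, the event $E_\nu=\{\sum_{\nu'\ne\nu}|\theta_{\nu'}|\le\rho\}$ has probability at least $1/2$. On $E_\nu$, the function $f_\theta=\sum_{\nu'}\theta_{\nu'}\phi_{\nu'}$ belongs to $\mathcal G$.

Write the orthogonal projection of $\hat f$ onto the span of the $\phi_\nu$ as $\sum_\nu F_\nu\phi_\nu$. Each $F_\nu$ is a continuous linear functional of $\hat f$. Given the inputs and the seed, it therefore has the form required in Lemma 2. Condition 1 gives
$$
\sup_{f^\circ\in\mathcal G}\mathbb E\|\hat f-f^\circ\|^2\ge\mathbb E\big[\mathbf 1\{f_\theta\in\mathcal G\}\|\hat f-f_\theta\|^2\big]\ge\frac1A\sum_\nu\mathbb E\big[\mathbf 1_{E_\nu}(F_\nu-\theta_\nu)^2\big].\tag{6}
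$$

Fix $\nu$ and the seed. Put $v=(\phi_\nu(x_i))_{i\le n}$ and $\Lambda=\|\phi_\nu\|_\infty^2$. Markov's inequality gives $\mathbb P(|v|^2>4n)\le1/4$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(|v_{S_a}|^2/\Lambda)\le e^{2k/\Lambda}$. A union bound then gives
$$
\mathbb P\Big(\max_a|v_{S_a}|^2>2k+\Lambda\log(4B)\Big)\le\frac14 .
$$
By condition 3, the hypotheses of Lemma 2 hold with probability at least $1/2$ over the inputs, independently of $\theta$. If instead $\Lambda\le A$, then $|v_S|^2\le Ak$ for every set of size at most $k$. In that case the same conclusion holds for sets that depend on the inputs.

Condition on such inputs and on $(\theta_{\nu'})_{\nu'\ne\nu}$ satisfying $E_\nu$. Lemma 2 gives
$$
(1-p)\,\mathbb E_0F_\nu^2+p\int\mathbb E_t(F_\nu-t)^2d\pi(t)\ge c_{A+2}\min\Big\{\frac1{2n},\frac p{kb}\Big\}.
$$
Hence (6) is at least
$$
\frac{c_{A+2}}{8A}\min\Big\{\frac Nn,\ \frac N{kb},\ \frac\rho{\sqrt{kb}}\Big\}.
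$$
Since $kb\le n$, the claim follows. ∎

### A.3 Completion of the proof

**The case $k\ge k_0$ and $kb\le n$.** Here $k\ge k_0$ is equivalent to $kr\ge1$. Let $K=K_0$ be as in (2). Choose a maximal set $u_1,\dots,u_N$ with pairwise $\varrho$-distances at least $L/K$, where $L$ is a large constant. Then $N\asymp K^d$.

For $t\ge1$, at most $Ct^d$ of these points lie within $\varrho$-distance $tL/K$ of a given one. By Lemma 1(a), the off-diagonal absolute row sums of the Gram matrix of the $\phi_{K,u_\nu}$ are therefore
$$
\lesssim\sum_{m\ge0}2^{md}(2^mL)^{-d-1}\lesssim L^{-d-1}.
$$
The diagonal entries are $\asymp1$. Thus the normalized functions satisfy condition 1 of Proposition 3 when $L$ is large.

The class $\mathcal F$ is convex and symmetric. Hence Lemma 1(b) and (2) give condition 2 with
$$
\rho\asymp K^{-3/2}\asymp r\sqrt{kb}\ge\sqrt{b/k}.
$$
This display also shows $bK^3\lesssim k$. Moreover, $\log(4B)\le b+\log(2n)\lesssim bK^2$ by (2). So $\|\phi_{K,u}\|_\infty^2\log(4B)\lesssim k$, which is condition 3.

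Both terms in Proposition 3 are $\asymp r$, and we obtain $R_{k,B}(\mathcal F)\gtrsim r$.

**The case $k\ge k_0$ and $kb>n$.** The first case with $(k,B)=(n,1)$ shows that every estimator has worst-case risk $\gtrsim n^{-(d+3)/(2d+3)}$. This equals $r$ here.

**The case $k<k_0$.** If $k_0>n/3$, the claimed bound equals $1/k_0\le3/n$, and it follows from the bound for all estimators.

Otherwise, merge the members in groups of at most $t=\lceil2k_0/k\rceil$. The estimator becomes a $(k',B')$-ensemble with $k'=tk\in[2k_0,3k_0]$ and $B'=\lceil B/t\rceil$. Since $k'\le n\le Bk$, we have $Bk\le B'k'\le2Bk$. Thus $b'=\log(eB'k'/n)\in[b,2b]$, and $k'\ge n^{3/(d+3)}(b')^{d/(d+3)}$. The preceding cases give
$$
R_{k,B}(\mathcal F)\gtrsim n^{-\frac3{2d+3}}(k_0b)^{-\frac d{2d+3}}=n^{-\frac3{d+3}}b^{-\frac d{d+3}}.\qquad∎
$$

## Appendix B. Proof of Theorem 2

We may assume that $n$ is large. The multipliers of $Q$ lie in $[0,1]$ and vanish from degree $K_0$ on. Hence
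$$
\mathbb E[y_iQ(x_i,\cdot)]=Qf^\circ,\qquad\mathbb E\|y_iQ(x_i,\cdot)\|^2\lesssim K_0^d.\tag{7}
$$

Suppose first that $k_{\rm eff}\le n^{3/(d+3)}$, so that the minimum in the theorem is $n^{-3/(d+3)}$. In this case only, take $K_0\asymp n^{1/(d+3)}$ and use $\frac1n\sum_iy_iQ(x_i,\cdot)$. Since $Bk\ge n$, this is a $(k,B)$-ensemble with disjoint subsamples. By (7) and Lemma 1(c,d), its risk is $\lesssim K_0^d/n+K_0^{-3}\asymp n^{-3/(d+3)}$.

From now on $k_{\rm eff}>n^{3/(d+3)}$, which is equivalent to $k_{\rm eff}\,r>1$, and we use Algorithm 1. Since $1\le b_*\le n^\gamma$ and $K_1\le(kb_*)^{1/3}$,
$$
k\ge n^{2/(d+3)},\qquad b_*\le n^\gamma\le k^{1/(d+3)},\qquad b_*K_1\lesssim s .\tag{8}
$$

### B.1 Subsamples and pilots

Put $o_{aa'}=|T_a\cap T_{a'}|/s$. We choose the sets so that no pilot set meets any fitting set, there are at most $n$ distinct pilot sets, and
$$
\frac1{B^2}\sum_{a,a'}o_{aa'}\,e^{b_*o_{aa'}}\lesssim\frac kn.\tag{9}
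$$

If $Bk=n$, take all $2B$ sets disjoint. Then $b_*=1$, and the left side of (9) equals $e/B$.

In general, let every $P_a$ equal $[s]$, and draw the $T_a$ independently and uniformly among the $s$-subsets of $[n]\setminus[s]$. The diagonal terms contribute $e^{b_*}/B\le ek/n$. For $a\ne a'$, the overlap $|T_a\cap T_{a'}|$ is hypergeometric. It is dominated in the convex order by $\mathrm{Bin}(s,p)$ with $p=s/(n-s)\le k/n$ [11, Theorem 4]. With $t=b_*/s\le1$, this gives
$$
\mathbb E\big[o_{aa'}e^{b_*o_{aa'}}\big]\le pe^t\big(1+p(e^t-1)\big)^{s-1}\le ep\,e^{2pb_*}\le e^3k/n,
$$
where we used $kb_*\le n$. We fix a realization that satisfies (9).

For the pilots, let $h=k^{-1/(d+3)}$ and use the Voronoi cells of a maximal $h$-separated set. There are $O(h^{-d})$ cells, each with diameter at most $2h$ and measure $\gtrsim h^d$. The pilot averages the labels in each cell, is zero on empty cells, and is then clipped.

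By the Chernoff and Gaussian tail bounds, a given cell contains $\gtrsim sh^d$ pilot points and has average noise at most $h$ in absolute value, except with probability $Ce^{-csh^{d+2}}$. Since $f^\circ$ is 1-Lipschitz, a union bound and (8) show that
$$
\delta:=\max_a\|\tilde f_a-f^\circ\|_\infty\lesssim h
$$
on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim n^2e^{-cn^\gamma}$. This event depends only on the pilot data. We always have $\delta\le2$.

Put $\chi=\delta\sqrt{b_*}$. On $\mathcal E$ we have $\chi^2\lesssim n^{-\gamma}$ by (8). Since $q\gamma=2$, it follows that $\chi\le1$ and $\chi^{2q+2}\le1/n$ for large $n$.

### B.2 Risk for one coefficient

Fix $K\in[K_0,K_1]$ and $u$. Write
$$
\phi=\phi_{K,u},\quad\theta=\langle f^\circ,\phi\rangle,\quad\lambda=K_0/K,\quad\Omega=\lambda\Omega_*,\quad U_a=U_{a,K}(u),\quad\bar U=\frac1B\sum_aU_a.
$$
All expectations in this subsection are conditional on the pilot data.

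**Lemma 5.** *We always have $\mathbb E(\bar U-\theta)^2\lesssim1$. On $\mathcal E$,*
$$
\mathbb E(\bar U-\theta)^2\lesssim\min\{\theta^2,\Omega^{-2}\}+\lambda^{2q}/n .
$$

*Proof.* Given the inputs $X=(x_i)$, the $\hat\theta_a$ are jointly Gaussian with means $\theta+e_a$ and covariances $v_{aa'}$, where
$$
e_a=\frac1s\sum_{i\in T_a}(f^\circ-\tilde f_a)(x_i)\,\phi(x_i)-\langle f^\circ-\tilde f_a,\phi\rangle,\qquad v_{aa'}=\frac1{s^2}\sum_{i\in T_a\cap T_{a'}}\phi(x_i)^2 .
$$
Let $\eta_\Omega(t)=\eta(\Omega t)/\Omega$. Then
$$
\mathbb E[U_a\mid X]=\eta_\Omega(\theta+e_a),\qquad\operatorname{Cov}(U_a,U_{a'}\mid X)=\sum_{m\ge1}\frac{v_{aa'}^m}{m!}\,\eta_\Omega^{(m)}(\theta+e_a)\,\eta_\Omega^{(m)}(\theta+e_{a'}).\tag{10}
$$

To verify (10), let $G_a(t)=\exp(\mathrm it\hat\theta_a+t^2v_a/2)$. The Gaussian characteristic function gives
$$
\mathbb E[G_a(t)G_{a'}(t')\mid X]=e^{\mathrm it(\theta+e_a)}\,e^{\mathrm it'(\theta+e_{a'})}\sum_{m\ge0}\frac{v_{aa'}^m(\mathrm it)^m(\mathrm it')^m}{m!}.
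$$
The sine terms of $U_a$ are linear combinations of the $G_a(t)$, and its linear term is $-\mathrm iG_a'(0)$. So (10) follows by bilinearity.

**Two moment bounds.** The variable $e_a$ is a sum of independent centered terms with total variance $\lesssim\delta^2/s$. By Lemma 1(b) and (8), each term is $\lesssim\delta\sqrt K/s\lesssim\delta/\sqrt s$ in absolute value. Bernstein's inequality gives
$$
(\mathbb E|e_a|^{4q})^{1/(4q)}\lesssim\delta/\sqrt s\lesssim\chi/\Omega_* .\tag{11}
$$
The same bound holds conditionally on any one input $x_i$, since that input affects at most one term.

Next, $2\Omega_*^2v_{aa'}$ is a sum of $so_{aa'}$ independent terms $2c_0^2b_*\phi(x_i)^2/s$. By (8) and Lemma 1(a,b), we can choose $c_0$ so that each term is at most 1 and has mean at most $b_*/s$. Using $e^t\le1+2t$ on $[0,1]$, we get for every $i$
$$
\mathbb E\big[e^{2\Omega_*^2v_{aa'}}\mid x_i\big]\le e^{1+2b_*o_{aa'}}.\tag{12}
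$$

In the next three steps we work on $\mathcal E$.

**Bias.** Since $\mathbb Ee_a=0$, (1) gives $|\mathbb E\eta_\Omega(\theta+e_a)-\theta|\lesssim1/\Omega$. Since $\eta_\Omega$ is $C$-Lipschitz, (1) and (11) also give
$$
|\mathbb E\eta_\Omega(\theta+e_a)-\theta|\lesssim|\theta|+\Omega^q\,\mathbb E|e_a|^{q+1}\lesssim|\theta|+\lambda^q\chi^{q+1}/\Omega_* .
$$
As $\Omega_*\gtrsim1$, the squared bias of $\bar U$ is $\lesssim\min\{\theta^2,\Omega^{-2}\}+\lambda^{2q}/n$.

**Variance due to the noise.** Put $z=\min\{1,\Omega|\theta|\}$ and $M=1+\Omega_*|e_a|+\Omega_*|e_{a'}|$. For $t$ between $\theta$ and $\theta+e_a$, we have $\min\{1,\Omega|t|\}\le(z+\lambda)M$. By (1) and $\lambda\le1$, for every $m\ge1$,
$$
|\eta_\Omega^{(m)}(t)|\le C(\lambda\Omega_*)^{m-1}\big((z+\lambda)M\big)^{(q+1-m)_+}\le C\,\Omega_*^{m-1}(z+\lambda)^qM^q.\tag{13}
$$
The same holds with $a'$ in place of $a$. Thus (10) implies
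$$
|\operatorname{Cov}(U_a,U_{a'}\mid X)|\lesssim(z+\lambda)^{2q}M^{2q}\,v_{aa'}\,e^{\Omega_*^2v_{aa'}}.
$$
Expand the factor $v_{aa'}$ as a sum over $i$, and condition on $x_i$ in the $i$th term. The Cauchy–Schwarz inequality, (11) and (12) give
$$
\mathbb E\big[M^{2q}v_{aa'}e^{\Omega_*^2v_{aa'}}\big]\lesssim\frac{o_{aa'}}s\,e^{b_*o_{aa'}}.
$$
By (9), $\mathbb E\operatorname{Var}(\bar U\mid X)\lesssim(z+\lambda)^{2q}/n$.

**Variance due to the inputs.** The variable $V_a=\eta_\Omega(\theta+e_a)$ is a symmetric function of $(x_i)_{i\in T_a}$. By (13) with $m=1$ and (11),
$$
\operatorname{Var}V_a\le\mathbb E\big(V_a-\eta_\Omega(\theta)\big)^2\lesssim(z+\lambda)^{2q}/s .
$$
For a symmetric function of $s$ i.i.d. variables, the conditional expectation given $j$ of them has at most $j/s$ times the variance of the function [10]. Conditioning on the inputs in $T_a\cap T_{a'}$ therefore gives
$$
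|\operatorname{Cov}(V_a,V_{a'})|\lesssim o_{aa'}(z+\lambda)^{2q}/s.
$$
By (9), $\operatorname{Var}\mathbb E[\bar U\mid X]\lesssim(z+\lambda)^{2q}/n$.

**Combining the bounds.** Since $z\le1$ and $\Omega^2\le n$, we have $z^{2q}/n\le z^2/\Omega^2=\min\{\theta^2,\Omega^{-2}\}$. This proves the claim on $\mathcal E$.

For arbitrary pilots, use only $\eta(0)=0$ and $|\eta^{(m)}|\le C$ in (10). Then $|\mathbb E[U_a\mid X]|\lesssim|\theta|+|e_a|$, which has bounded second moment because $\delta\le2$. The conditional covariance is $\lesssim v_{aa'}e^{\Omega_*^2v_{aa'}}$. By (12) and (9), its expectation averaged over $a,a'$ is $\lesssim1/n$. Hence $\mathbb E(\bar U-\theta)^2\lesssim1$. ∎

### B.3 Summation over the coefficients

By (7) and (9), the averaged estimate of $Qf^\circ$ is unbiased and has mean squared error
$$
\lesssim\frac{K_0^d}{B^2}\sum_{a,a'}\frac{o_{aa'}}s\lesssim\frac{K_0^d}n.
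$$
By Lemma 1(c,d), the omitted levels $K>K_1$ contribute $\lesssim K_1^{-3}=r$.

For the remaining levels, apply Lemma 1(d) and integrate Lemma 5 with respect to $\tau_K$. We use $\min\{\theta^2,\Omega^{-2}\}\le|\theta|/\Omega$, Lemma 1(c), and $\tau_K(\mathbb S^d)=K^d$. Altogether,
$$
\mathbb E\|\hat f-f^\circ\|^2\lesssim\frac{K_0^d}n+r+\sum_{K\ge K_0}\left[\frac{K^{-3/2}}{\Omega_*}\cdot\frac K{K_0}+\frac{K^d}n\Big(\frac{K_0}K\Big)^{2q}\right]+K_1^d\,\mathbb P(\mathcal E^c).
$$
Both series are geometric, since $2q>d$, and the last term is $o(1/n)$. Finally, $\Omega_*\asymp\sqrt{k_{\rm eff}}$, so (2) gives
$$
\mathbb E\|\hat f-f^\circ\|^2\lesssim\frac{K_0^d}n+\frac{K_0^{-3/2}}{\sqrt{k_{\rm eff}}}+r\asymp r.\qquad∎
$$

## Appendix C. Proof of Lemma 1

We use the standard facts $Z_\ell(1)\asymp(1+\ell)^{d-1}$ and $Z_\ell(-t)=(-1)^\ell Z_\ell(t)$, together with two published results.

**Expansion of the ReLU** [2, Appendix D]. We have $\sigma(w^\top x)=\sum_\ell\sigma_\ell Z_\ell(w^\top x)$, where $\sigma_\ell=0$ for odd $\ell\ge3$. For even $\ell\ge2$,
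$$
\sigma_\ell=(-1)^{\ell/2-1}\beta(\ell),\qquad\beta(t)=c_d\,\frac{\Gamma((t-1)/2)}{\Gamma((t+d+2)/2)},\qquad c_d>0 .
$$
For $t\ge2$, the standard gamma and polygamma estimates give $\beta(t)\asymp t^{-(d+3)/2}$ and $(\log\beta)^{(m)}(t)=O_m(t^{-m})$ for $m\ge1$. Hence, on $[1/2,2]$, the function $t\mapsto K^{(d+3)/2}\beta(Kt)$ and its reciprocal have derivatives of each order bounded uniformly in $K\ge4$.

**Localization** [18]. If $g$ is smooth and supported in $[1/4,4]$, then
$$
\Big|\sum_\ell g(\ell/K)Z_\ell(u^\top x)\Big|\le C_gK^d\big(1+K\operatorname{dist}(u,x)\big)^{-d-2},\tag{14}
$$
where $C_g$ depends only on $d$ and on bounds for finitely many derivatives of $g$.

The sum over even $\ell$ is the average of this kernel at $x$ and at $-x$. It therefore satisfies (14) with $\varrho$ in place of $\operatorname{dist}$. In particular, its $L^1(P_X)$ norm is $O(C_g)$.

**(a)** We have
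$$
\langle\phi_{K,u},\phi_{K,u'}\rangle=K^{-d}\sum_{\ell\text{ even}}\psi(\ell/K)^2Z_\ell(u^\top u').
$$
The decay follows from (14). For $u=u'$, the sum is $\asymp1$ because $\psi(1)=1$, $\psi$ is continuous and $Z_\ell(1)\asymp K^{d-1}$ on its support.

**(b)** The expansion of the ReLU gives $\phi_{K,u}(x)=\int\sigma(w^\top x)h(w)\,dP_X(w)$ with
$$
h(w)=K^{-d/2}\sum_{\ell\text{ even}}\frac{\psi(\ell/K)}{\beta(\ell)}Z_\ell(u^\top w).
$$
By (14), $\|h\|_{L^1(P_X)}\lesssim K^{-d/2}K^{(d+3)/2}=K^{3/2}$. This proves the first claim and shows that $\phi_{K,u}$ is $CK^{3/2}$-Lipschitz.

Now let $G$ be the kernel in (14) for a fixed $g$ that equals 1 on $[1/2,2]$. It reproduces $\phi_{K,u}$ and integrates to zero. Therefore
$$
|\phi_{K,u}(x)|=\Big|\int G(x^\top x')\big(\phi_{K,u}(x')-\phi_{K,u}(x)\big)dP_X(x')\Big|\lesssim K^{3/2}\int|G(x^\top x')|\operatorname{dist}(x,x')\,dP_X(x')\lesssim K^{1/2}.
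$$

**(c)** For a single neuron $f=\sigma(w^\top\cdot)$, (14) gives
$$
|W_Kf(u)|=K^{-d/2}\Big|\sum_{\ell\text{ even}}\psi(\ell/K)\beta(\ell)Z_\ell(u^\top w)\Big|\lesssim K^{-3/2}\big(1+K\varrho(u,w)\big)^{-d-2}.
$$
The last factor is at most 1 and has bounded $\tau_K$-integral. This proves the three bounds for a neuron. Integrating with respect to $\mu$ extends them to $\mathcal F$.

**(d)** By orthogonality, $W_K^*W_K=\sum_{\ell\text{ even}}\psi(\ell/K)^2\Pi_\ell$. Elements of $\mathcal F$ have no components of odd degree at least 3, so the reconstruction formula follows from the definition of $Q$. Finally, $\sum_KW_K^*W_K\preceq I$. Thus $f\mapsto(W_Kf)_K$ is a contraction, and so is its adjoint. ∎
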